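# How Good is a Similarity Measure When It Happens to Be a Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro [2] showed that a kernel with margin $\gamma$ may have margin only of order $\gamma^2$ as a similarity function in the sense of Balcan and Blum [1]. The known sample bounds of both theories are quadratic in the inverse margin, so this has been understood as a loss in sample complexity. We ask what a similarity margin is worth when the similarity function is positive semi-definite, and show that the sample complexity is then *linear* in the inverse margin. In the separable case we determine it up to a constant factor. It follows that squaring the margin loses nothing statistically, up to logarithmic factors. A computational gap does remain. Learning with margin violations at similarity margin $\gamma$ takes time $\exp(\tilde O(\gamma^{-2/3}))$, and the exponent $2/3$ is optimal if noisy parity requires nearly exponential time.

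## 1 Introduction

There are two established ways to certify that a pairwise function $K$ is useful for classification. If $K$ is a kernel, one can exhibit a large-margin separator in its feature space. Alternatively, following Balcan and Blum [1], one can exhibit a weighting of the population under which most objects are more similar, on average, to their own class than to the other. The second certificate makes sense for indefinite functions too. With either one, margin $\gamma$ gives a sample bound proportional to $1/\gamma^2$.

Srebro [2] determined how the first certificate converts into the second. Kernel margin $\gamma$ becomes similarity margin $\Theta(\epsilon_1\gamma^2)$ in the worst case, where $\epsilon_1$ is the additional error allowed. Balcan, Blum and Srebro [3] later moved the factor $\epsilon_1$ into a separate parameter $\tau$, which is paid for mostly in unlabeled data. The square remained, and they asked for a broader definition that would avoid it. For a separable problem and target error $\epsilon_{\rm acc}$, the kernel theory needs $\tilde O(1/(\gamma^2\epsilon_{\rm acc}))$ labels. The route through [2] needs $\tilde O(1/(\gamma^4\epsilon_{\rm acc}^3))$, and the route through [3] needs $\tilde O(1/(\gamma^4\epsilon_{\rm acc}))$.

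Both routes use positive semi-definiteness to obtain the similarity margin and then forget it. We ask what happens if it is remembered: *how hard is it to learn with a good similarity function that is also a kernel?* This question does not seem to have been studied. Our answer has three parts.

- The sample complexity is proportional to $1/\gamma$ rather than $1/\gamma^2$. This holds for margin violations and, in polynomial time, for the hinge loss. Hence the existing similarity-based definitions already recover the kernel-based sample bounds. The label bound extends to indefinite functions of bounded factorization norm.
- In the separable case the bound is tight in $\gamma$, $\tau$ and the accuracy simultaneously. It is unattainable for general similarity functions. The SVM does not attain it either, and can need $\Omega(1/\gamma^2)$ examples.
- With margin violations, the running time improves from $\exp(\tilde O(1/\gamma))$ to $\exp(\tilde O(\gamma^{-2/3}))$. Under a hardness assumption on noisy parity, the exponent $2/3$ is optimal for kernels, and no exponent below $1$ is possible for general similarity functions.

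Several earlier lines of work are close to our statistical argument. The order $1/\gamma$ is foreshadowed, up to logarithms, by Carl's entropy estimates [6] applied to operators that factor through a Hilbert space. Entropy numbers were applied to convex combinations of kernel functions in [7]. Dimension is balanced against margin in [8, 9], and targets in the range of the kernel's integral operator are known to admit faster regression rates [10]. We use McAllester's Gaussian smoothing [4] with a different prior, Shtarkov's normalized maximum likelihood density, whose connection with convex geometry was developed by Mourtada [11]. This gives the exact dependence on $\tau$ and needs only $\tilde O(1/(\gamma\tau))$ unlabeled examples.

Section 2 gives the definitions and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Setup

An input distribution is a distribution of $(X,Y)$ over $\mathcal X\times\{\pm1\}$. Labels may be noisy. A *similarity function* is a symmetric map $K:\mathcal X\times\mathcal X\to[-1,1]$. It is a *kernel* if $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a map $\phi$ into the unit ball of a separable Hilbert space $\mathcal H$.

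Throughout, $\gamma,\tau\in(0,1]$ and $\epsilon_{\rm acc},\delta\in(0,\frac12]$, and the learner knows the parameters. The notation $\tilde O$ hides logarithmic factors. Running times include the time to evaluate the returned classifier, and an evaluation of $K$ has unit cost.

**Definition 1.** *A kernel is* **$(\epsilon,\gamma)$-kernel-good** *if some unit vector $\beta$ has $\Pr(Y\langle\beta,\phi(X)\rangle<\gamma)\le\epsilon$. It is so* **in hinge loss** *if some unit vector has $\mathbf E[1-Y\langle\beta,\phi(X)\rangle/\gamma]_+\le\epsilon$.*

The guarantees used for comparison in [2] reach error $\epsilon+\epsilon_{\rm acc}$ from $\tilde O((\epsilon+\epsilon_{\rm acc})/(\gamma^2\epsilon_{\rm acc}^2))$ examples in the first case, and from $O(1/(\gamma^2\epsilon_{\rm acc}^2))$ in the second. The second guarantee is efficient. In the first case, the same error can be reached in time $\exp(\tilde O(1/\gamma))$ [5].

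For similarity functions we use one definition that covers the variants in the literature. Call $w:\mathcal X\times\{\pm1\}\to\mathbb R$ a *$\tau$-weighting* if $|w|\le1/\tau$ and $\mathbf E|w(X,Y)|\le1$, and put

$$f_w(x)=\mathbf E[w(X',Y')K(x,X')].$$

**Definition 2.** *A similarity function is* **$(\epsilon,\gamma,\tau)$-similarity-good** *if some $\tau$-weighting has $\Pr(Yf_w(X)<\gamma)\le\epsilon$. It is so* **in hinge loss** *if some $\tau$-weighting has $\mathbf E[1-Yf_w(X)/\gamma]_+\le\epsilon$.*

The definition of [3] takes $w(x,y)=y\Pr(R\mid x)/\Pr(R)$, for a set $R$ of "reasonable" points of probability at least $\tau$. The signed weights proposed in [2, Section 6] are $1$-weightings. A function that is $(\epsilon,\gamma)$-good in the original sense [2, Definitions 3 and 4] has parameters $(\epsilon,\gamma/2,2\min_y\Pr(Y=y))$ here. Our lower bounds use only weights that have the sign of the label.

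When $K$ is a kernel,

$$f_w(x)=\langle v_w,\phi(x)\rangle,\qquad v_w=\mathbf E[w(X,Y)\phi(X)],\qquad\|v_w\|\le1.\tag{1}$$

So similarity margin $\gamma$ implies kernel margin $\gamma$. Either existing theory then gives a sample bound proportional to $1/\gamma^2$.

## 3 Summary of Results

Write

$$\Lambda=\sqrt{\ln(e/\tau)},\qquad D=\frac{\Lambda\sqrt{\ln(e/\epsilon_{\rm acc})}}{\gamma}.$$

All upper bounds hold with probability at least $1-\delta$.

**Theorem 1 (Main Result, Margin Violations).** *If a kernel is $(\epsilon,\gamma,\tau)$-similarity-good, then error $\epsilon+\epsilon_{\rm acc}$ can be achieved from*

$$O\Big(\frac{\epsilon+\epsilon_{\rm acc}}{\epsilon_{\rm acc}^2}\big(D+\log\tfrac1\delta\big)\Big)\tag{2}$$

*labeled and $O(D\log(1/\delta)/\tau)$ unlabeled examples. When $\epsilon=0$, the number of labeled examples can be reduced to*

$$O\Big(\frac{\min\{\Lambda/\gamma,\,1/\gamma^2\}+\log(1/\delta)}{\epsilon_{\rm acc}}\Big).\tag{3}$$

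**Theorem 2 (Main Result, Hinge Loss).** *If a kernel is $(\epsilon,\gamma,\tau)$-similarity-good in hinge loss, then error $\frac56\epsilon+\epsilon_{\rm acc}$ can be achieved in polynomial time from*

$$O\Big(\frac{D+\gamma^{-1}\log(1/\delta)}{\epsilon_{\rm acc}}\Big)\tag{4}$$

*labeled and $O(D\log(1/\delta)/\tau)$ unlabeled examples.*

A bound linear in the inverse margin undoes the squaring in [2, 3].

**Corollary 1 (No Statistical Gap).** *Converting an $(\epsilon,\gamma)$-kernel-good kernel into a good similarity function and applying Theorem 1 gives error $\epsilon+\epsilon_{\rm acc}$ from $\tilde O((\epsilon+\epsilon_{\rm acc})/(\gamma^2\epsilon_{\rm acc}^2))$ examples. For goodness in hinge loss, Theorem 2 gives the same error from $\tilde O(1/(\gamma^2\epsilon_{\rm acc}))$ examples. Both counts include the unlabeled examples.*

The saving in labels requires only a factorization of $K$, which the learner need not know.

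**Theorem 3 (Indefinite Functions).** *Let $K(x,x')=M\langle\phi(x),\psi(x')\rangle$ be a similarity function, where $M\ge1$ and $\phi,\psi$ are unknown maps into the unit ball of $\mathcal H$. If $K$ is $(\epsilon,\gamma,\tau)$-similarity-good, or is so in hinge loss, then error $\epsilon+\epsilon_{\rm acc}$ can be achieved with the label bound (2) or (4) respectively, with $\gamma/M$ in place of $\gamma$. It suffices to have $O(M^2\log(1/\delta)/(\tau\gamma^2))$ unlabeled examples, and the hinge-loss learner is efficient.*

For example, a power series $\sum_jc_jK_0^j$ in a kernel $K_0$ has such a factorization for any $M\ge\sum_j|c_j|$. This includes the sigmoid $\tanh(aK_0)$ for $0<a<\pi/2$.

The learner of Theorem 1 minimizes margin violations, which is computationally expensive. Positive semi-definiteness also reduces this cost, with a different exponent.

**Theorem 4 (Running Time).** *If a kernel is $(\epsilon,\gamma,\tau)$-similarity-good, then error $\epsilon+\epsilon_{\rm acc}$ can be achieved with time and sample size*

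$$\exp\Big(O\Big(\gamma^{-2/3}\log^2\frac1{\gamma\tau\epsilon_{\rm acc}\delta}\Big)\Big).$$

We now turn to lower bounds, in which a learner must succeed with probability $3/4$.

**Theorem 5 (Tightness, Sample Size).** *Let $\gamma\le1/24$, $\epsilon_{\rm acc}\le1/16$ and $\tau\in(0,1]$. There is a kernel such that achieving error $\epsilon_{\rm acc}$ on all distributions for which it is $(0,\gamma,\tau)$-similarity-good requires*

$$\Omega\big(\min\{\Lambda/\gamma,\,1/\gamma^2\}/\epsilon_{\rm acc}\big)$$

*labeled examples, even if the distribution of $X$ is known. There is a similarity function for which the same task requires $\Omega((\Lambda/\gamma)^2/\epsilon_{\rm acc})$ labeled examples.*

In the *noisy parity* problem, $x$ is uniform in $\{\pm1\}^m$ and its label is $\prod_{i\in S}x_i$, flipped with probability $1/4$. The task is to recover $S$ with constant probability from random examples. The best known running time is $2^{O(m/\log m)}$ [19].

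**Theorem 6 (Tightness, Running Time).** *Assume that noisy parity cannot be solved in time $2^{O(m^{1-c})}$ for any $c>0$. Then for $\alpha<2/3$, no algorithm achieves error $\epsilon+\epsilon_{\rm acc}$ for all $(\epsilon,\gamma,1)$-similarity-good kernels in time $\exp(\gamma^{-\alpha}\,\mathrm{polylog}\frac1{\gamma\epsilon_{\rm acc}})$. For general similarity functions the same holds for every $\alpha<1$. Both statements remain true if $\epsilon$ is restricted to be below any fixed positive constant.*

Finally, the rate $1/\gamma$ cannot be obtained by using the kernel in the usual way.

**Theorem 7 (The SVM is Suboptimal).** *There are constants $c,n_0>0$ with the following property. For every $\gamma\le1/200$ there are a distribution and a $(0,\gamma,1)$-similarity-good kernel such that, for each sample size $n_0\le n\le c/\gamma^2$, with probability at least $3/4$ the minimizer of*

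$$\tfrac12\|\beta\|^2+C\sum_{i=1}^n[1-y_i\langle\beta,\phi(x_i)\rangle]_+$$

*has error at least $1/9$ for every $C>0$.*

## 4 Improved Guarantees

The idea is easiest to see when $\tau=1$. The vector $v_w$ is a mean, so $d$ random landmarks approximate it to within about $1/\sqrt d$. The method of [1] discards the remainder and therefore needs $d\approx1/\gamma^2$. With a kernel we can learn the remainder instead, at normalized margin $\gamma\sqrt d$. The statistical cost is then about $d+1/(\gamma^2d)$, which is smallest at $d=1/\gamma$. The logarithm of the running time is about $d+1/(\gamma\sqrt d)$, which is smallest at $d\approx\gamma^{-2/3}$.

The proofs below allow a constant number of failure events of probability $\delta$ each. Rescaling $\delta$ gives the stated results.

### 4.1 Landmarks and Gaussian width

For a compact convex set $Z$ in a finite-dimensional subspace of $\mathcal H$, let $W(Z)=\mathbf E\max_{z\in Z}\langle g,z\rangle$, where $g$ is a standard Gaussian vector in that subspace. Draw unlabeled examples $x'_1,\dots,x'_N$ and define

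$$Z=\Big\{\frac1N\sum_{j=1}^Na_j\phi(x'_j)\;:\;\max_j|a_j|\le\frac1\tau,\quad\frac1N\sum_j|a_j|\le2\Big\}.\tag{5}$$

**Lemma 1.** *The set (5) has $W(Z)\le3\Lambda$. If $w$ is a $\tau$-weighting, $0<r\le\frac12$ and $N\ge4\ln(4/\delta)/(\tau r^2)$, then $\operatorname{dist}(v_w,Z)\le r$ with probability at least $1-\delta$.*

*Proof.* Each $g_j=\langle g,\phi(x'_j)\rangle$ is a centered Gaussian of variance at most one. For $t\ge0$,

$$a_jg_j\le t|a_j|+[\,|g_j|-t\,]_+/\tau,\qquad\mathbf E[\,|g_j|-t\,]_+\le e^{-t^2/2}.$$

Taking $t=\sqrt{2\ln(1/\tau)}$ gives $W(Z)\le2t+1\le3\Lambda$, the last step by Cauchy–Schwarz.

For the second claim we use the Hilbert-space Bernstein inequality [10, Lemma 2]. If $\|U\|\le B$ and $\mathbf E\|U\|^2\le\sigma^2$, then with probability $1-\delta/2$ the mean of $N$ independent copies of $U$ is within

$$2B\ln(4/\delta)/N+\sqrt{2\sigma^2\ln(4/\delta)/N}$$

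of $\mathbf EU$. Both $U=w\phi$ and $U=|w|$ satisfy the hypotheses with $B=\sigma^2=1/\tau$. So both deviations are at most $r^2/2+r/\sqrt2\le r$. The coefficients $a_j=w(x'_j,y'_j)$, where $y'_j$ are the unobserved labels, therefore satisfy the constraints in (5) and give a point within $r$ of $v_w$. ∎

### 4.2 A margin bound linear in the width

We use the inequality of McMullen [12] and Vitale [13] (see also [11]): for a nonempty compact convex $T\subset\mathbb R^k$,

$$\mathbf E\exp\Big(\max_{z\in T}\big(\langle g,z\rangle-\tfrac12\|z\|^2\big)\Big)\le e^{W(T)}.\tag{6}$$

We also use the change-of-measure inequality, valid for bounded $G$:

$$\mathbf E_QG\le\mathrm{KL}(Q\|\pi)+\ln\mathbf E_\pi e^G.\tag{7}$$

In this subsection $Z$ is any fixed nonempty, finite-dimensional, compact convex set. Embed $\mathcal H$ in $\ell_2$ so that $Z$ lies in the first $k$ coordinates. For $s>0$ and $v\in\mathcal H$, let $Q_v$ be the law of a sequence $u$ with independent coordinates $u_i\sim\mathcal N(v_i,s^2)$. For each $x$, the series $\langle u,\phi(x)\rangle$ converges almost surely. It is Gaussian, with mean $\langle v,\phi(x)\rangle$ and variance at most $s^2$.

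**Lemma 2.** *There is a probability measure $\pi$, depending only on $Z$ and $s$, such that for all $v\in\mathcal H$,*

$$\mathrm{KL}(Q_v\|\pi)\le\frac{W(Z)}s+\frac{\operatorname{dist}(v,Z)^2}{2s^2}.$$

*Proof.* Let $q_z$ be the density of $\mathcal N(z,s^2I_k)$, and let $A=\int\max_{z\in Z}q_z$. Writing this integral as an expectation under $q_0$ gives the left side of (6) with $T=Z/s$. Hence $\ln A\le W(Z)/s$.

Let $\pi$ have density $\max_zq_z/A$ on the first $k$ coordinates, with the remaining coordinates independent $\mathcal N(0,s^2)$. Then $\pi\ge Q_z/A$ for every $z\in Z$. Therefore

$$\mathrm{KL}(Q_v\|\pi)\le\ln A+\mathrm{KL}(Q_v\|Q_z)=\ln A+\frac{\|v-z\|^2}{2s^2}.$$

Minimizing over $z$ proves the claim. ∎

For a threshold $\theta$, let $\operatorname{err}(v,\theta)=\Pr(Y(\langle v,\phi(X)\rangle-\theta)\le0)$. Given $n$ labeled examples, let $\widehat{\operatorname{err}}_\mu(v,\theta)$ be the fraction of them with $y(\langle v,\phi(x)\rangle-\theta)<\mu$.

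**Lemma 3.** *Fix $\theta\in\mathbb R$, $\mu>0$, $\eta\in(0,1]$ and $\xi\in(0,1)$, and put $s=\mu/\sqrt{8\ln(1/\xi)}$. With probability at least $1-\delta$, every $v\in\mathcal H$ satisfies*

$$\operatorname{err}(v,\theta)\le(1+\eta)\widehat{\operatorname{err}}_\mu(v,\theta)+3\xi+\frac2{\eta n}\Big(\frac{W(Z)}s+\frac{\operatorname{dist}(v,Z)^2}{2s^2}+\ln\frac1\delta\Big).$$

*Proof.* We follow the PAC-Bayes argument of [4, 14]. Let $L(u)$ and $\hat L(u)$ be the true and empirical probabilities of the event $y(\langle u,\phi(x)\rangle-\theta)<\mu/2$. Since $1-e^{-\eta}\ge\eta/(1+\eta)$, for fixed $u$ we have

$$\mathbf E\,e^{-\eta n\hat L(u)}=\big(1-(1-e^{-\eta})L(u)\big)^n\le e^{-\eta nL(u)/(1+\eta)}.$$

Put $G=\eta n(L/(1+\eta)-\hat L)$. By Fubini's theorem and Markov's inequality, $\mathbf E_\pi e^G\le1/\delta$ with probability at least $1-\delta$. On this event, (7) gives, for all $v$,

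$$\mathbf E_{Q_v}L\le(1+\eta)\mathbf E_{Q_v}\hat L+\frac2{\eta n}\Big(\mathrm{KL}(Q_v\|\pi)+\ln\frac1\delta\Big).$$

Under $Q_v$, a prediction moves by $\mu/2$ or more in a given direction with probability at most $e^{-\mu^2/(8s^2)}=\xi$. Hence $\mathbf E_{Q_v}L\ge\operatorname{err}(v,\theta)-\xi$ and $\mathbf E_{Q_v}\hat L\le\widehat{\operatorname{err}}_\mu(v,\theta)+\xi$. Now apply Lemma 2. ∎

We will also need a Chernoff bound. If $U_1,\dots,U_n\in[0,B]$ are i.i.d. with mean at most $\epsilon$, and $0<\eta\le1$, then with probability at least $1-\delta$,

$$\frac1n\sum_iU_i\le(1+\eta)\epsilon+\frac{B\ln(1/\delta)}{\eta n}.\tag{8}$$

This follows from $\mathbf Ee^{\eta U_i/B}\le e^{(\eta+\eta^2)\epsilon/B}$.

### 4.3 Proof of Theorem 1: Margin violations

Let $w$ witness goodness. In Lemma 3 take $\mu=\gamma$ and $\xi=\epsilon_{\rm acc}/12$, so that $s<1/4$. Put $r=\sqrt s$ and construct $Z$ as in Lemma 1. This takes $O(\log(1/\delta)/(\tau s))=O(D\log(1/\delta)/\tau)$ unlabeled examples. Define

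$$F=\{v\in\mathcal H:\operatorname{dist}(v,Z)\le r\}.$$

By Lemma 1 we may assume $v_w\in F$. Every $v\in F$ satisfies

$$\frac{W(Z)}s+\frac{\operatorname{dist}(v,Z)^2}{2s^2}\le\frac{3\Lambda+1/2}s=O(D).\tag{9}$$

Draw an independent labeled sample and let $\hat v$ minimize $\widehat{\operatorname{err}}_\gamma(v,0)$ over $F$. Apply (8) to the margin violations of $v_w$, and Lemma 3 to $\hat v$. This gives

$$\operatorname{err}(\hat v,0)\le(1+\eta)^2\epsilon+\frac{\epsilon_{\rm acc}}4+O\Big(\frac{D+\ln(1/\delta)}{\eta n}\Big).$$

With $\eta=\epsilon_{\rm acc}/(12(\epsilon+\epsilon_{\rm acc}))$, the first term is at most $\epsilon+\epsilon_{\rm acc}/4$. This proves (2).

**The separable case.** Construct $F$ with $r=\sqrt\gamma/2$ instead. Each $v\in F$ defines a partial classifier, equal to $\operatorname{sign}\langle v,\phi(x)\rangle$ where $|\langle v,\phi(x)\rangle|\ge\gamma$ and undefined elsewhere. When $\epsilon=0$ and $v_w\in F$, this class realizes the distribution. A partial class of VC dimension $m$ can be learned in the realizable case from $O((m+\log(1/\delta))/\epsilon_{\rm acc})$ examples [15]. It remains to bound the dimension.

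Suppose $x_1,\dots,x_m$ are shattered, and take $\pi$ from Lemma 2 with $s=\gamma$. For $t\in\{\pm1\}^m$, let $H_t(u)$ count the indices with $\operatorname{sign}\langle u,\phi(x_i)\rangle\ne t_i$, where $\operatorname{sign}0=1$. For each $u$, the average of $e^{-H_t(u)}$ over $t$ is $((1+e^{-1})/2)^m\le e^{-0.37m}$. So some $t$ has $\ln\mathbf E_\pi e^{-H_t}\le-0.37m$.

Let $v\in F$ realize this $t$ with margin $\gamma$. A standard Gaussian exceeds $1$ with probability less than $0.16$, so $\mathbf E_{Q_v}H_t\le0.16m$. Applying (7) to $G=-H_t$ gives

$$m\le5\,\mathrm{KL}(Q_v\|\pi)\le5\Big(\frac{W(Z)}\gamma+\frac{r^2}{2\gamma^2}\Big)\le\frac{16\Lambda}\gamma.$$

By (1), we may alternatively use $Z=\{0\}$ and $r=1$, for which the same argument gives $m\le5/(2\gamma^2)$. The better of the two choices proves (3). ∎

### 4.4 Proof of Theorem 2: Hinge loss

Take $\mu=\gamma/6$, $\xi=\epsilon_{\rm acc}/12$ and $\eta=1/10$. Construct $F$ with $r=\sqrt s$, so that (9) holds again and we may assume $v_w\in F$.

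Find $\hat v\in F$ whose empirical hinge loss $\hat h$ at margin $\gamma$ is within $\epsilon_{\rm acc}/4$ of the minimum. To do so, write $v=z+u$ with $z\in Z$ and $\|u\|\le r$. By projection, $u$ may be taken in the span of the labeled feature vectors. This is a convex program with linear constraints and one convex quadratic constraint, all expressible through $K$.

The hinge loss of $v_w$ lies in $[0,2/\gamma]$, so (8) gives

$$\hat h\le1.1\,\epsilon+\frac{\epsilon_{\rm acc}}4+\frac{20\ln(1/\delta)}{\gamma n}.\tag{10}$$

Next we choose a threshold. This rounding is in the spirit of [16], and the slack it leaves between hinge loss and error has been used for fast online rates in [17].

Consider the nine thresholds $\theta_j=j\gamma/6$, for integers $|j|\le4$. An example with $y\langle\hat v,\phi(x)\rangle=a\gamma$ violates margin $\gamma/6$ at $\theta_j$ exactly when $yj>6a-1$. At most $6[1-a]_+$ values of $j$ satisfy this. By averaging, the empirically best threshold $\hat\theta$ has

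$$\widehat{\operatorname{err}}_{\gamma/6}(\hat v,\hat\theta)\le\tfrac23\hat h.$$

Apply Lemma 3 to all nine thresholds and use (10). Since $1.1^2\cdot\frac23<\frac56$,

$$\operatorname{err}(\hat v,\hat\theta)\le\frac56\epsilon+\frac{\epsilon_{\rm acc}}2+O\Big(\frac{D+\gamma^{-1}\ln(1/\delta)}n\Big).$$

This proves (4). ∎

### 4.5 Proof of Corollary 1: Recovering the kernel guarantees

The conversion is that of [2, 3]. We repeat it to fix the parameters. Let $\beta_0$ witness kernel-goodness. For an event $A$ determined by $(X,Y)$, let $\beta$ minimize

$$J(\beta)=\tfrac\lambda2\|\beta\|^2+L(\beta),\qquad L(\beta)=\mathbf E\big[\mathbf 1_A[1-Y\langle\beta,\phi(X)\rangle]_+\big].$$

SVM duality [2, Section 4.1] and complementary slackness give a function $a(X,Y)\in[0,1]$ with

$$\lambda\beta=\mathbf E[aY\phi(X)],\qquad a\,(1-Y\langle\beta,\phi(X)\rangle)=\mathbf 1_A[1-Y\langle\beta,\phi(X)\rangle]_+.$$

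Taking expectations in the second identity gives $\mathbf Ea=L(\beta)+\lambda\|\beta\|^2\le2J(\beta)$. So whenever $\min\{1,2J(\beta)\}\le\tau\le1$, the function $w=aY/\tau$ is a $\tau$-weighting, and $v_w=(\lambda/\tau)\beta$.

For margin violations, take $A=\{Y\langle\beta_0,\phi(X)\rangle\ge\gamma\}$, $\tau=\epsilon_{\rm acc}/2$ and $\lambda=\tau\gamma^2$. Then $J(\beta)\le J(\beta_0/\gamma)=\tau/2$. The part of $A$ on which $Y\langle\beta,\phi(X)\rangle<1/2$ has probability at most $2L(\beta)\le\tau$. So $K$ is $(\epsilon+\tau,\gamma^2/2,\tau)$-similarity-good. Apply Theorem 1 with accuracy $\epsilon_{\rm acc}/2$.

For the hinge loss, we may assume $\epsilon+\epsilon_{\rm acc}\le1$. Let $A$ be the whole space, and put

$$\epsilon_1=\epsilon/5+\epsilon_{\rm acc}/2,\qquad\lambda=2\epsilon_1\gamma^2,\qquad\tau=\min\{1,2(\epsilon+\epsilon_1)\}.$$

Then $J(\beta)\le J(\beta_0/\gamma)\le\epsilon+\epsilon_1$, so $K$ is $(\epsilon+\epsilon_1,\lambda/\tau,\tau)$-similarity-good in hinge loss. Here $\gamma^2/6\le\lambda/\tau\le\gamma^2$ and $\tau\ge\epsilon_{\rm acc}$. Theorem 2 with accuracy $\epsilon_{\rm acc}/2$ uses the claimed number of examples and gives error at most $\frac56(\epsilon+\epsilon_1)+\epsilon_{\rm acc}/2\le\epsilon+\epsilon_{\rm acc}$. ∎

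### 4.6 Proof of Theorem 3: Indefinite functions

Dividing $K$ and $\gamma$ by $M$, we may assume $M=1$. Define $v_w$ and $Z$ with $\psi$ in place of $\phi$. Then $f_w(x)=\langle v_w,\phi(x)\rangle$, and Lemmas 1–3 hold unchanged.

Lemma 1 with $r=\gamma/6$ gives $z\in Z$ with $|\langle z,\phi(x)\rangle-f_w(x)|\le\gamma/6$ for all $x$. Put $\gamma'=5\gamma/6$. Every violation of margin $\gamma'$ by $z$ is a violation of margin $\gamma$ by $f_w$. Moreover, pointwise,

$$[1-y\langle z,\phi(x)\rangle/\gamma']_+\le\tfrac65[1-yf_w(x)/\gamma]_+\le2/\gamma'.$$

Repeat the proofs of (2) and (4) with $F=Z$, comparator $z$ and margin $\gamma'$. In the hinge case the factors $\frac65$ and $\frac56$ cancel.

The predictors in $Z$ have the form $\frac1N\sum_ja_jK(x,x'_j)$, so the learner never uses the factorization. For the hinge loss it solves a linear program, essentially that of [3] with box constraints added. ∎

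### 4.7 Proof of Theorem 4: Running time

We use the following result of Shalev-Shwartz, Shamir and Sridharan [5, Theorem 2 and Section 4.1]. Given an $(\epsilon,\mu)$-kernel-good kernel, their algorithm returns, with probability $1-\delta$, a real-valued $h$ with $\mathbf E|h(X)-\mathbf 1_{Y=1}|\le\epsilon+\xi$. Its time and sample size are polynomial in $\exp(\mu^{-1}\log^2\frac2{\mu\xi})$ and $\log(1/\delta)$.

We construct a short list of kernels, one of which has margin much larger than $\gamma$. Enumeration of sparse combinations was used for margin problems by Ben-David and Simon [18]. Here we enumerate only a coarse approximation of the classifier.

Let $d=\lceil\gamma^{-2/3}\rceil$. Lemma 1, with $N=O(d\log(1/\delta)/\tau)$, gives $z\in Z$ within $1/(2\sqrt d)$ of $v_w$. This $z$ is a convex combination of the $2N+1$ vectors $0,\pm2\phi(x'_j)$. By Maurey's argument, the mean of $d$ independent draws from that combination has expected squared distance at most $4/d$ from $z$. So among the at most $(2N+1)^d$ possible means there is a $u$ with

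$$\|v_w-u\|\le\rho:=3/\sqrt d.\tag{11}$$

Note that $\rho\ge\gamma$.

For each candidate $u$, let $c_u(x)$ be $\langle u,\phi(x)\rangle/(2\rho)$ clipped to $[-1,1]$. Define

$$K_u(x,x')=\tfrac12\big(K(x,x')+c_u(x)c_u(x')\big).$$

This kernel is computable from $K$ and has feature map $\phi_u=(\phi,c_u)/\sqrt2$.

Suppose $u$ satisfies (11), and let $b=(v_w-u,\,2\rho)$. Then $\|b\|\le\sqrt5\rho$ and

$$\sqrt2\,y\langle b,\phi_u(x)\rangle=y\langle v_w-u,\phi(x)\rangle+2\rho\,y\,c_u(x).\tag{12}$$

Consider an example with $yf_w(x)\ge\gamma$. If no clipping occurs, (12) equals $yf_w(x)\ge\gamma$. If clipping occurs, then $y\langle u,\phi(x)\rangle\ge\gamma-\rho>-2\rho$ forces $yc_u(x)=1$, so (12) is at least $\rho\ge\gamma$. Thus $K_u$ is $(\epsilon,\mu)$-kernel-good with

$$\mu=\frac\gamma{\sqrt{10}\,\rho}\ge\frac{\gamma^{2/3}}{10}.$$

Run the algorithm of [5] on every $K_u$, with $\xi=\epsilon_{\rm acc}/4$. Thresholding $h$ at a uniformly random level in $[0,1]$ has expected error at most $\mathbf E|h(X)-\mathbf 1_{Y=1}|$. Using a grid of $O(1/\xi)$ levels adds at most $\xi$. So some pair of a candidate and a grid level has error at most $\epsilon+\epsilon_{\rm acc}/2$.

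Select the best pair on a fresh sample of size $O((d\log(2N+1)+\log\frac1{\xi\delta})/\xi^2)$. By Hoeffding's inequality, its error is at most $\epsilon+\epsilon_{\rm acc}$. The number of candidates and the time for each are both within the stated bound. ∎

## 5 Tightness

The first two constructions contain easily classified *anchors*, which carry all the weight and reveal nothing about the target. They also contain a set of hard points. Below, $e_0,e_1,\dots$ are orthonormal, and $\mathbb R^m$ is the span of $e_1,\dots,e_m$.

For odd $d$, let $c_d=2^{1-d}\binom{d-1}{(d-1)/2}$. We use standard facts about the majority of $d$ uniform signs [21, Section 5.3]. Its correlation with any one sign is $c_d$, and its correlation with the product of all of them is $\pm c_d$. Also $c_d\ge1/\sqrt{2d}$, and $c_d\le1/2$ for $d\ge3$.

### 5.1 Sample size

Let $d\ge3$ be odd and let $1\le k\le k_\tau:=1+\lfloor\log_2(1/\tau)\rfloor$. Divide $m=kd$ coordinates into $k$ blocks of size $d$, and put $p=8\epsilon_{\rm acc}\le1/2$. For a target $t\in\{\pm1\}^m$, draw an example as follows.

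- With probability $p$, draw a uniform *probe* $i\in\{1,\dots,m\}$, with $\phi(i)=e_i$ and label $t_i$.
- Otherwise, draw a uniform anchor $(z,b)\in\{\pm1\}^m\times\{\pm1\}$, with $\phi(z,b)=b(e_0+z/\sqrt m)/\sqrt2$ and label $b$.

Let $R$ be the set of $z$ for which $\sum_it_iz_i>0$ within every block. For uniform $z$ we have $\Pr(R)=2^{-k}$ and $\mathbf E[z\mid R]=c_dt$. Give anchors with $z\in R$ the weight $2^{k-1}b$, and all other points weight zero. This is a $\tau$-weighting, and

$$v_w=\frac{1-p}{2\sqrt2}\Big(e_0+\frac{c_d\,t}{\sqrt m}\Big).$$

Every anchor has margin at least $\frac{1-p}4(1-c_d)\ge\frac1{16}$. Every probe has margin

$$\frac{(1-p)c_d}{2\sqrt{2m}}\ge\frac1{8\sqrt{dm}}=\frac1{8d\sqrt k}.\tag{13}$$

Take $k=\min\{k_\tau,\lfloor(24\gamma)^{-2}\rfloor\}$, and let $d$ be the largest odd integer not exceeding $1/(8\gamma\sqrt k)$. Then $d\ge3$, the kernel is $(0,\gamma,\tau)$-similarity-good for every $t$, and

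$$m=\Theta(\sqrt k/\gamma)=\Theta(\min\{\Lambda/\gamma,1/\gamma^2\}).$$

If positive semi-definiteness is not required, we may multiply all probe–anchor similarities by $\sqrt m$, since they remain in $[-1,1]$. The anchor margins are unchanged, and the bound (13) becomes $1/(8\sqrt d)$. Taking $k=k_\tau$ and the largest odd $d\le(8\gamma)^{-2}$ now gives $m=\Theta(\Lambda^2/\gamma^2)$.

In both cases we finish with the standard argument of [22]. Choose $t$ uniformly. The similarity function, the distribution of $X$ and the anchor labels do not depend on $t$. If $n\le m/(16p)$, then with probability at least $7/8$ the labeled sample misses at least half the probes. The labels of the missed probes are independent and uniform given everything the learner has seen. So, with conditional probability at least $1/2$, it misclassifies at least half of them.

The error is therefore at least $p/4=2\epsilon_{\rm acc}$ with probability at least $7/16$, and the same holds for some fixed $t$. This proves Theorem 5. ∎

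### 5.2 Running time

We adapt the reduction from noisy parity to halfspaces of Kalai et al. [16]. We may assume that $m\ge2$ and $|S|$ is odd. Indeed, appending a fresh uniform coordinate and multiplying the label by it changes the parity of $|S|$, and we can try both instances.

Fix any constant $p\in(0,1/2]$ and simulate the following distribution.

- With probability $p$, draw a noisy parity example $(x,y)$, with $\phi(x)=x/\sqrt m$.
- Otherwise, draw a uniform anchor $(z,b)\in\{\pm e_1,\dots,\pm e_m\}\times\{\pm1\}$, with $\phi(z,b)=b(e_0+z)/\sqrt2$ and label $b$.

Neither the simulation nor the kernel requires knowledge of $S$.

Let $t=\pm\sum_{i\in S}e_i$, with the sign chosen so that $\operatorname{sign}\langle t,x\rangle$ has correlation $+c_{|S|}$ with the parity. Put $\Delta=1/(8\sqrt{2m})$. Since $\langle t,x\rangle$ is an odd integer, a parity example satisfies

$$\Pr(y\langle t,x\rangle\ge1)=\tfrac12+\tfrac14c_{|S|}\ge\tfrac12+2\Delta.$$

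Give each anchor the weight $b(1+\langle t,z\rangle)/2$, and parity examples weight zero. This is a $1$-weighting, and

$$v_w=\frac{1-p}{2\sqrt2}\Big(e_0+\frac tm\Big).$$

Anchors have margin at least $1/16$. Parity examples with $y\langle t,x\rangle\ge1$ have margin at least $1/(8m^{3/2})$. So the kernel is $(\epsilon,\gamma,1)$-similarity-good with

$$\epsilon=p\big(\tfrac12-2\Delta\big),\qquad\gamma=\frac1{8m^{3/2}}.$$

Run the learner with $\epsilon_{\rm acc}=p\Delta$. Its classifier $h$ has error at most $\frac12-\Delta$ on parity examples, so $\mathbf E[h(x)\prod_{i\in S}x_i]\ge4\Delta$. With $\operatorname{poly}(m)$ evaluations of $h$, the Goldreich–Levin algorithm [20] outputs a list of $\operatorname{poly}(m)$ sets that, with high probability, includes every set with this much correlation. Testing the list on fresh examples identifies $S$.

The running time in the theorem would thus solve noisy parity in time $\exp(m^{3\alpha/2}\operatorname{polylog}m)$. For $\alpha<2/3$ this contradicts the assumption.

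For general similarity functions, multiply the similarities between parity examples and anchors by $\sqrt m$. They become $\pm1/\sqrt2$, and the margin becomes $\gamma=1/(8m)$. The same reduction then excludes every $\alpha<1$. Since $\epsilon<p$ and $p$ was arbitrary, this proves Theorem 6. ∎

### 5.3 The support vector machine

Put $\kappa=2\gamma\le1/100$, and let $Y$ be uniform. Independently of $Y$, an example is *easy* or *hard* with equal probability, and

$$Y\phi(X)=e_0\quad\text{(easy)},\qquad Y\phi(X)=\kappa e_0+\tfrac12(\zeta e_1+e_J)\quad\text{(hard)}.$$

Here $\zeta=1$ with probability $3/4$ and $\zeta=-1$ otherwise. The index $J$ is independent and uniform on a sufficiently large finite set of integers greater than $1$. Weight $Y$ on easy examples, and zero on hard ones, gives $v_w=e_0/2$. So the kernel is $(0,\gamma,1)$-similarity-good.

Let $n_0\le n\le1/(320\kappa^2)$, and let $n_\pm$ count the hard training examples with $\zeta=\pm1$. For a large enough constant $n_0$, with probability at least $3/4$ their indices $J$ are distinct and $n_+\ge\max\{n/4,\,2n_-\}$. Assume this event.

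Write the SVM solution as $\beta=\sum_i\alpha_iy_i\phi(x_i)$ with $0\le\alpha_i\le C$, and put $\beta_j=\langle\beta,e_j\rangle$. The vector $e_0+2\sum_{i\text{ hard}}e_{J_i}$ has zero training loss. Hence $\|\beta\|^2\le5n$, and $0\le\kappa\beta_0\le1/8$.

Hard training example $i$ has margin $\kappa\beta_0+\zeta_i\beta_1/2+\alpha_i/4$. By the optimality conditions, $\alpha_i$ equals $\alpha_+$ or $\alpha_-$ according to $\zeta_i$, where

$$\alpha_\pm=\min\big\{C,\;4[1-\kappa\beta_0\mp\beta_1/2]_+\big\}.$$

Suppose, for contradiction, that $\beta_1/2\le\kappa\beta_0$. Then $\alpha_+\ge\min\{C,3\}$ and $\alpha_-\le\min\{C,4\}\le\frac43\alpha_+$. Therefore

$$\beta_1=\tfrac12(n_+\alpha_+-n_-\alpha_-)\ge n\alpha_+/24.$$

The coefficients of the easy examples sum to at most $\min\{1,nC\}\le n\alpha_+$. This is because their sum is at most $\beta_0$, and $\beta_0\le1$ if any of them is positive. So $\beta_0\le n\alpha_++\frac43\kappa n\alpha_+\le2n\alpha_+$. Combining these inequalities gives $\kappa\ge1/96$, a contradiction.

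Hence $\beta_1/2>\kappa\beta_0$ for every $C$. Every hard example with $\zeta=-1$ and an unseen index is then misclassified. If the index set is large enough, these examples have probability at least $1/9$. This proves Theorem 7. ∎

## 6 Discussion

The table summarizes the dependence on the margin, for $\tau=1$ and up to logarithmic factors. The last row is new.

| Assumption | Examples | Logarithm of the time, with margin violations |
|---|---|---|
| Kernel margin $\gamma$ | $\gamma^{-2}$ | $\gamma^{-1}$ |
| Similarity margin $\gamma$, arbitrary $K$ | $\gamma^{-2}$ | $\gamma^{-1}$ |
| Similarity margin $\gamma$, $K$ a kernel | $\gamma^{-1}$ | $\gamma^{-2/3}$ |

Srebro's separation between the two margins stands, and he noted that better similarity-based guarantees were not excluded [2, Section 2]. For a kernel, the two margins turn out to be measured in different units: similarity margin $\gamma^2$ is statistically worth as much as kernel margin $\gamma$. Whenever the similarity margin is substantially larger than the square of the kernel margin, the similarity-based guarantee is the stronger one. In Section 5.3 the two margins have the same order, and it is stronger by a full square.

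Computationally, the squaring is only partly undone. Consider the example of [2, Section 6], with two equally likely, oppositely labeled points $(\pm\gamma,\sqrt{1-\gamma^2})$. Under any $\tau$-weighting their margins sum to at most $2\gamma^2$, so the squaring is unavoidable in Definition 2 as well. By Theorems 4 and 6, and under the assumption of the latter, the best general time bound obtainable through the similarity parameters has exponent $\gamma^{-4/3}$. Using the kernel margin directly gives exponent $\gamma^{-1}$.

Some questions remain. The reduction in Theorem 6 uses noisy labels and an accuracy polynomially small in $\gamma$, so it does not determine the running time for constant $\epsilon_{\rm acc}$. We have not shown that our number of unlabeled examples is optimal. Finally, Theorems 1 and 4 use different algorithms, and we do not know the best running time for margin violations among learners restricted to the sample size (2).
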